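# ONE GLOBAL READOUT CAN SAVE EXPONENTIALLY MANY SAMPLES: SEPARATIONS FOR REGULARIZED MESSAGE-PASSING GNNS OF UNBOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for message-passing graph neural networks typically worsen when layers, global readouts or destination-dependent messages are added. We prove that each of these ingredients can instead reduce the sample complexity of regularized learning exponentially, with no restriction on width. For every fixed $r\ge1$ and infinitely many $n$, we construct a noise-free task on directed graphs with $n$ nodes, diameter two and edge features of dimension $O(\ln n)$. Consider interpolation with a nearly minimal layerwise Lipschitz bound, evaluated in the capped absolute loss. With $r$ global readouts and any fixed depth above $r$, it learns the task from $n^{O(1)}$ samples. With $r-1$ readouts, at any depth, it needs $\exp(\Theta(n^2\ln n))$ samples, although one layer without a global readout represents the labels exactly. On complete graphs we obtain the gap $n^{O(1)}$ versus $\exp(\Theta(n\ln n))$ between any two consecutive fixed depths, and between messages with and without access to the destination. These results rest on sharp estimates of the Lipschitz bound that each task requires, which jumps from $O(1)$ to $\Theta(n)$ or $\Theta(\sqrt n)$. For ReLU networks of bounded depth with averaged aggregation and weight decay, all three ingredients give the gap $(\ln n)^{O(1)}$ versus $n^{\Omega(1)}$, that is, polynomial versus exponential in the feature dimension.

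## 1 INTRODUCTION

A message-passing neural network (Gilmer et al., 2017) can be enlarged in several ways. One can add layers, let a message depend on the node that receives it, or insert global readouts that summarize the graph and return the summary to all nodes (Barceló et al., 2020). Anonymous (2026) recently gave generalization bounds for networks with all three ingredients, on directed graphs with edge features and with Lipschitz components of arbitrary width. Their covering number has logarithm of order $n^2\ln n$ for fixed depth and feature dimension. Their constants improve when readouts and destination dependence are removed.

This leaves open whether the larger architecture has any statistical advantage. An upper bound on the generalization gap cannot show one, since the worst-case gap only grows with the class. Distinguishing power cannot show one either when the smaller architecture already represents the target. What matters then is how large the Lipschitz constants of that representation must be, and whether memorizing the sample is cheaper.

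We show that the advantage can be exponential for each ingredient, and at every level of the readout and depth hierarchies. We measure a network by its *gain*, the Lipschitz bound obtained by propagating the constants of its components through the layers. For three explicit families of tasks with features of dimension $O(\ln n)$, and for fixed $r$ and $L$, the results are as follows.

| Change of architecture | Gain required | Samples for interpolation with nearly minimal gain |
|---|---|---|
| from $r$ readouts to $r-1$ | $O(1)\to\Theta(n)$ | $n^{O(1)}\to\exp(\Theta(n^2\ln n))$ |
| from $L+1$ layers to $L$ | $O(1)\to\Theta(\sqrt n)$ | $n^{O(1)}\to\exp(\Theta(n\ln n))$ |
| destination dependence removed | $O(1)\to\Theta(\sqrt n)$ | $n^{O(1)}\to\exp(\Theta(n\ln n))$ |

The polynomial bounds hold at fixed depth. In each row the weaker architecture may use the other two ingredients and width without limit. The first row is extremal: there are only $\exp(O(n^2\ln n))$ graphs over the feature alphabet we use. We also prove separations for ReLU networks with weight decay.

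The readout task is a chain of encrypted messages. The edges of the $j$-th block of the graph carry a short key $s_{j+1}$, masked by a polynomial whose coefficients form the previous key $s_j$. A network that has broadcast $s_j$ can unmask every edge before summing, and the messages then add coherently. Without $s_j$ they cancel, by a factor $\sqrt n$ within each neighborhood and by another factor $\sqrt n$ across nodes. The main step is to show that this cancellation survives arbitrarily many nonlinear local layers. Three-wise independence of the neighborhoods turns out to be enough.

**Related Work** Upper bounds on the generalization gap of GNNs have been derived from Rademacher complexity (Garg et al., 2020) and from coverings of graph space (Levie, 2023; Rauchwerger et al., 2024; Vasileiou et al., 2024; Anonymous, 2026). Global readouts have mainly been studied through logic. Barceló et al. (2020) show that one final readout suffices for the classifiers of two-variable counting logic; see also Funk & Kojelis (2026). Grohe & Rosenbluth (2024) show that destination dependence adds expressive power when one network must serve all graph sizes. Loukas (2020) bounds the product of depth and width from below, and Zweig & Bruna (2022) separate two set architectures with analytic activations in terms of width. Our networks may depend on $n$ and have any width.

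The closest statistical result is due to Parkinson et al. (2024), who separate norm-controlled feedforward networks of depths two and three in sample complexity. We follow their way of turning an approximation lower bound into a learning lower bound by exhibiting a cheap memorizing network. For feedforward networks, separations at large depths face barriers from circuit complexity (Vardi & Shamir, 2020). Our argument uses the aggregation structure and does not address that question. To our knowledge, no sample complexity hierarchy in the number of readouts or layers was known for GNNs of unbounded width.

Our tasks draw on the theory of statistical queries and local privacy. Hiding a secret behind a key that must be learned first is the idea of the masked parity problem (Kasiviswanathan et al., 2011), and Joseph et al. (2020) prove a hierarchy in the number of rounds. Feldman (2017) uses lines over finite fields as hard instances. A GNN also keeps a state at every node and exchanges these states between global rounds, which is the difficulty handled in Theorem 5. Our two upper bounds adapt known techniques: node sampling (Sato et al., 2022; Levin & Chandrasekaran, 2026) and layer peeling (Neyshabur et al., 2015; Golowich et al., 2018).

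## 2 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$. Norms and Lipschitz constants are Euclidean. For a random vector $X$, put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Domain of graphs** We use the setting of Anonymous (2026). A graph in $\mathcal G_n$ has $n$ nodes, node features $h_v\in[-1,1]^d$, and a feature $e_{w,v}\in[-1,1]^{d'}$ for the edge from $w$ to $v$. Self-loops are allowed, and $e_{w,v}=\mathbf 0$ means that the edge is absent.

**Graph neural networks** A network of depth $L$ starts from $h_v^{(0)}=h_v$. Omitting the layer index on the right, it computes

$$h_v^{(l)}=\rho\Big(h_v,\ \sum_{w}\phi(h_v,e_{w,v},h_w),\ \sum_{v'}\alpha\Big(h_{v'},\sum_w\psi(h_{v'},e_{w,v'},h_w)\Big)\Big),\qquad f(g)=\tau\Big(\frac1n\sum_vh_v^{(L)}\Big)\in\mathbb R. \tag{1}$$

The components are Lipschitz maps between Euclidean spaces of arbitrary finite dimensions. They may differ between layers, and they satisfy $\phi(\cdot,\mathbf 0,\cdot)=\psi(\cdot,\mathbf 0,\cdot)=\mathbf 0$.

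A layer *has a global readout* if its $\alpha$ is not constant. The final pooling is always available and is not counted. For $1\le L\le\infty$ and $0\le r\le\infty$, let $\mathcal N^{\rm dest}_{L,r}$ consist of the networks with at most $L$ layers and at most $r$ global readouts. Let $\mathcal N^{\rm src}_{L,r}$ be the subclass in which $\phi$ and $\psi$ ignore their first argument. We call these classes *architectures*. Each contains $\mathcal N^{\rm src}_{1,0}$. The general and simplified architectures of Anonymous (2026) are $\mathcal N^{\rm dest}_{L,L}$ and $\mathcal N^{\rm src}_{L,0}$.

**Definition 1 (Gain).** Let $K_\rho,K_\phi,K_\psi,K_\alpha$ be the Lipschitz constants in layer $l$, and put $\bar K_\phi=nK_\phi$, $\bar K_\psi=nK_\psi$, $\bar K_\alpha=nK_\alpha$. Set $B_0=1$ and

$$B_l=K_\rho\Big[B_{l-1}+\bar K_\phi(2B_{l-1}+1)+\bar K_\alpha\big(B_{l-1}+\bar K_\psi(2B_{l-1}+1)\big)\Big]. \tag{2}$$

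The gain of the network is $\Lambda(f)=K_\tau B_L$.

If every node and edge feature moves by at most $\eta$, the triangle inequality shows that every state in layer $l$ moves by at most $B_l\eta$, and the output by at most $\Lambda(f)\eta$. The gain depends on the components, and not only on the function they compute. It includes the factor $n$ contributed by each sum. This is essential below: a common bound $K\ge1$ on the unnormalized components already permits gains of order $n$.

**Supervised learning** Labels lie in $\{0,1\}$ and the loss is $\ell(x,y)=\min(|x-y|,1)$. For a distribution $\mu$ and $k$ independent samples from it, $\ell_{\exp}$ and $\ell_{\rm emp}$ denote the expected and empirical losses. An *interpolant* is a network with $\ell_{\rm emp}=0$. Our labels are balanced, so a constant prediction achieves expected loss $1/2$.

**Definition 2.** Let $\Omega$ be a regularizer on a class $\mathcal A$. A network $f\in\mathcal A$ is *$\Omega$-parsimonious in $\mathcal A$* if

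$$\Omega(f)\le 1+2\inf\{\Omega(f'):f'\in\mathcal A\text{ is an interpolant}\}.$$

This includes interpolants of nearly minimal $\Omega$. It also includes every minimizer of $\ell_{\rm emp}+P(\Omega)$ with $P$ strictly increasing. A lower bound for all parsimonious networks therefore applies however the regularization strength is tuned.

## 3 SEPARATIONS FOR REGULARIZED GNNS

We first define the tasks and determine the gain they require. We then relate gain to generalization and memorization, and deduce the separations.

### 3.1 The Tasks

Let $q\ge16$ be a power of two and $\mathbb F$ the field with $q$ elements, written as bit strings in a fixed basis. Let $\iota(x)\in\{0,\dots,7\}$ be the number formed by the first three bits of $x$. For a *key* $s=(s^{(0)},\dots,s^{(7)})\in\mathbb F^8$, put

$$P_s(x,u)=\sum_{a=0}^3\big(s^{(a)}+s^{(a+4)}x\big)u^a .$$

We map a string $\sigma$ of $b$ bits to a unit vector $\operatorname{enc}(\sigma)$ of dimension $O(b)$ as follows. Apply a systematic binary linear code of relative distance at least $1/4$, replace $1$ and $0$ by $+1$ and $-1$, and normalize. Distinct strings of equal length then have encodings at distance at least $1$.

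**Definition 3.** Let $R\ge1$ and $n=Rq$. The nodes are the pairs $(j,u)\in[R]\times\mathbb F$, and $j$ is the *block* of the node. Fix a power of two $m\le q^2$ and a partition of $\mathbb F^2$ into $m$ equal cells. Draw a uniform label $Y\in\{0,1\}\subset\mathbb F$ and a uniform nuisance vector $\xi\in\mathbb F^m$. All draws, including those below, are independent.

A *coded edge* from $(j,x)$ to $(j',u)$ has feature

$$\operatorname{enc}\big(j,\ x,\ u,\ c_j(x,u),\ \xi_{\operatorname{cell}(x,u)}\big).$$

In the first two tasks, $R\ge2$ and the node features are zero. We set $s_1=0$, draw uniform keys $s_2,\dots,s_R$, and set $s_{R+1}=(Y,\dots,Y)$.

- **Readout task.** All edges within a block are coded, including self-loops, with $c_j(x,u)=P_{s_j}(x,u)+s_{j+1}^{(\iota(u))}$. For $j\ne j'$ there is also a *link* from $(j,u)$ to $(j',u)$, whose feature encodes the all-zero string.
- **Depth task.** All $n^2$ edges are coded, with $c_j(x,u)=P_{s_j}(x,u)+s_{j+1}^{(\iota(x))}$.
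- **Destination task.** Here $R=1$. Node $u$ has feature $\operatorname{enc}(a_u,b_u)$ for its own uniform pair $(a_u,b_u)\in\mathbb F^2$. All edges are coded, with $c_1(x,u)=a_ux+b_u+Y$.

The first graph has diameter two and the others are complete. All features have dimension $O(\ln n)$ and come from alphabets of size $O(n^4)$. With each task we associate a stronger architecture $\mathcal A^+$, a weaker architecture $\mathcal A^-$ and a scale $\nu$.

| Task | $R$ | $\mathcal A^+$ | $\mathcal A^-$ | $\nu$ |
|---|---|---|---|---|
| readout, $r\ge1$ | $r+1$ | $\mathcal N^{\rm src}_{r+1,r}$ | $\mathcal N^{\rm dest}_{\infty,r-1}$ | $n$ |
| depth, $L\ge1$ | $L+1$ | $\mathcal N^{\rm src}_{L+1,0}$ | $\mathcal N^{\rm dest}_{L,L}$ | $\sqrt n$ |
| destination | $1$ | $\mathcal N^{\rm dest}_{1,0}$ | $\mathcal N^{\rm src}_{\infty,\infty}$ | $\sqrt n$ |

### 3.2 The Required Gain

Both architectures can represent the labels.

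**Proposition 4.** *For each task and every $m$, the identity $f(G)=Y$ holds almost surely for*

1. *some $f\in\mathcal A^+$ of width $O(\ln n)$ with $\Lambda(f)\le8R(50R^2)^R$;*
2. *some $f\in\mathcal N^{\rm src}_{1,0}$ with $\Lambda(f)\le12R\nu$.*

The next theorem shows that no network in $\mathcal A^-$ improves on the one-layer solution by more than a factor depending on $R$.

**Theorem 5.** *For each task, every $m$ and every $f\in\mathcal A^-$,*

$$\ell_{\exp}(f)\ge\frac12-\frac{2R\,\Lambda(f)}{\nu}.$$

Width and depth enter this bound only through the gain.

**Remark 6.** Theorem 5 remains true if arbitrary vectors, independent of the keys (or the pairs $(a_u,b_u)$) and the label, are appended to the node features. One conditions on them together with $\xi$ in the proof. Thus neither node identifiers nor the random features used for universality by Gonon et al. (2026) remove the gap.

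### 3.3 Generalization and Memorization

At fixed depth and gain, polynomially many samples suffice, whichever ingredients the network uses.

**Proposition 7.** *Suppose that the node features and the edge features, including $\mathbf 0$, each take at most $N$ values, all of norm at most $1$. Let $\varepsilon,\delta\in(0,1)$, $\Lambda_0>0$ and $Q=\lceil(8(L+4)\Lambda_0/\varepsilon)^2\rceil$. If*

$$k\ge\frac2\varepsilon\Big(N^{Q^2+Q}\ln\frac{25}\varepsilon+\ln\frac1\delta\Big),$$

*then with probability at least $1-\delta$, every interpolant $f\in\mathcal N^{\rm dest}_{L,L}$ with $\Lambda(f)\le\Lambda_0$ has $\ell_{\exp}(f)\le\varepsilon$.*

On the other hand, a moderate gain is enough to memorize a very large sample through its nuisance features.

**Lemma 8.** *For each task, with probability at least $1-k^2q^{-m/4}$ there is an interpolant in $\mathcal N^{\rm src}_{1,0}$ of gain at most $6R\sqrt m$.*

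### 3.4 Separations under Lipschitz Regularization

We now choose $m$ so that memorization is slightly cheaper than learning in $\mathcal A^-$.

**Theorem 9.** *Fix one of the tasks, $R$, a depth bound $L_0\ge R$ and $\varepsilon\in(0,1/4)$. There are $c,C>0$ such that, for every sufficiently large $n=Rq$, some choice of $m$ has the following properties.*

1. *Let $\mathcal A\supseteq\mathcal A^+$ be an architecture of depth at most $L_0$. If $k\ge n^C+\frac2\varepsilon\ln\frac1\delta$, then with probability at least $1-\delta$ every $\Lambda$-parsimonious interpolant in $\mathcal A$ has $\ell_{\exp}\le\varepsilon$.*
2. *Let $\mathcal A\subseteq\mathcal A^-$ be an architecture. If $k\le\exp(c\nu^2\ln n)$, then with probability at least $1-\exp(-c\nu^2\ln n)$ every $\Lambda$-parsimonious network in $\mathcal A$ has $\ell_{\exp}\ge\frac12-\varepsilon$.*
3. *If $k\ge\exp(C\nu^2\ln n)$, then with probability at least $0.99$ every interpolant has $\ell_{\exp}=0$.*

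The same construction limits guarantees that apply to any algorithm returning a network of bounded gain.

**Corollary 10.** *With the sample size and probability of Theorem 9(2), the following holds for all $\Lambda_0>0$ simultaneously. In the class $\{f\in\mathcal A:\Lambda(f)\le\Lambda_0\}$, either every network has expected loss at least $\frac12-\varepsilon$, or some network has generalization gap at least $\frac12-\varepsilon$.*

### 3.5 ReLU Networks with Weight Decay

Fix $D\ge3$. An *MLP* is a ReLU network of arbitrary width with at most $D$ hidden layers. A *ReLU GNN* is a network (1) in which $\rho$, $\tau$ and $n\alpha$ are MLPs, and each message function has the form

$$\tfrac1n\big(M(h,e,h')-M(h,\mathbf 0,h')\big)$$

for an MLP $M$. Thus sums become averages and absent edges send zero. Let $W(f)$ be the sum of the squares of all weights and biases.

**Theorem 11.** *Fix one of the tasks with $m=1$, and fix $R$, $D\ge3$ and $L_0\ge R$. Let $\mathcal A$ be an architecture of depth at most $L_0$, and let $\mathcal A_{\rm ReLU}$ consist of its ReLU GNNs. There are $c,C>0$ such that the following hold for all sufficiently large $n=Rq$.*

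1. *If $\mathcal A\supseteq\mathcal A^+$, then with probability at least $1-\delta$ every $W$-parsimonious interpolant in $\mathcal A_{\rm ReLU}$ satisfies*
$$\ell_{\exp}\le\frac{(\ln n)^C+\sqrt{\ln(1/\delta)}}{\sqrt k}.$$
2. *If $\mathcal A\subseteq\mathcal A^-$ and $k\le n^c$, then with probability at least $1-n^{-1/2}$ every $W$-parsimonious network in $\mathcal A_{\rm ReLU}$ has $\ell_{\exp}\ge\frac12-Cn^{-1/4}$.*

Since $d'=\Theta(\ln n)$, the two sample requirements are polynomial and exponential in $d'$.

## 4 CONCLUSION

Every additional global readout, every additional layer, and destination dependence can each change the sample complexity of regularized learning by an exponential amount. This happens on tasks that the simplest one-layer architecture represents exactly, and width does not compensate for it. The relevant difference between the architectures is the gain at which they represent the target, which we determined up to constants for our tasks.

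The results have three limitations. The tasks are constructed, their feature dimension grows logarithmically with $n$, and the exponents of the polynomial upper bounds are large. The learning lower bounds concern parsimonious networks and uniform guarantees under the capped absolute loss; an algorithm that knows the task can output the solution without data. Finally, we do not show that gradient descent finds the networks in the positive results. Whether it does, and whether comparable gaps arise for natural graph distributions, remain open.

## AI USE STATEMENT

The results and text of this paper were produced by a language model. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Generalization bounds for message-passing GNNs on directed graphs with edge features. Submitted to ICLR 2027, 2026.

P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

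V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

M. Funk and D. Kojelis. Understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

V. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. *ICML*, 2020.

J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

M. Grohe and E. Rosenbluth. Are targeted messages more effective? *LICS*, 2024.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

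S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

L. Rauchwerger, S. Jegelka, and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. arXiv:2411.05464, 2024.

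R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. *ACM Transactions on Knowledge Discovery from Data*, 2022.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, and C. Morris. Covered forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A STANDARD TOOLS

The codes in Section 3.1 exist by the Gilbert–Varshamov bound. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.

Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) gives, for bounded $T\subset\mathbb R^k$,

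$$\mathbb E\sup_{z\in T}\Big|\sum_i\epsilon_i\operatorname{ReLU}(z_i)\Big|\le2\,\mathbb E\sup_{z\in T}\Big|\sum_i\epsilon_iz_i\Big|. \tag{3}$$

Our loss is $1$-Lipschitz and takes values in $[0,1]$. The Rademacher bound (Mohri et al., 2018) therefore gives, for any class $\mathcal H$ and with probability at least $1-\delta$,

$$\sup_{f\in\mathcal H}\big(\ell_{\exp}(f)-\ell_{\rm emp}(f)\big)\le\frac2k\,\mathbb E\sup_{f\in\mathcal H}\Big|\sum_i\epsilon_if(G_i)\Big|+\sqrt{\frac{\ln(1/\delta)}{2k}}. \tag{4}$$

## B LIMITED INDEPENDENCE

**Lemma 12.** *Let $X_1,\dots,X_p$ be square-integrable random vectors that are pairwise independent given a $\sigma$-field $\mathcal F$. For any $\mathcal F$-measurable $Z_1,\dots,Z_p$,*

$$\Big\|\sum_i\big(X_i-\mathbb E[X_i\mid\mathcal F]\big)\Big\|_{L^2}\le\sqrt p\,\max_i\|X_i-Z_i\|_{L^2}.$$

*Proof.* The summands are orthogonal, and $\mathbb E[X_i\mid\mathcal F]$ is the best $\mathcal F$-measurable approximation of $X_i$. □

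For the readout and depth tasks, let $\mathcal F_t=\sigma(s_1,\dots,s_t)$. The values $c_j(x,u)$ are $\mathcal F_{j+1}$-measurable, and $Y$ is independent of $\mathcal F_R$. For $v=(j,u)$ write $\operatorname{row}_v=(c_j(x,u))_{x\in\mathbb F}$.

**Lemma 13.** *Let $1\le t<j\le R$ and condition on $\mathcal F_t$. In both tasks, the entries of each row of block $j$ are pairwise independent. In the readout task, any three distinct rows of block $j$ are independent.*

*Proof.* Condition also on $s_{j+1}$. The key $s_j$ is still uniform, so $P_{s_j}(x,u)=A(u)+A'(u)x$ for independent uniform polynomials $A,A'$ of degree at most three. By interpolation, the pairs $(A(u),A'(u))$ at three distinct points $u$ are independent and uniform.

Consequently, two entries of one row form a uniform element of $\mathbb F^2$. In the readout task, the added term is constant along each row, so three rows are independent uniform affine functions of $x$. These joint laws do not depend on $s_{j+1}$. They therefore also hold given $\mathcal F_t$ alone. □

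## C PROOFS

All edge features below have norm at most $1$. The condition $\phi(\cdot,\mathbf 0,\cdot)=\mathbf 0$ thus gives

$$\|\phi(h,e,h')\|\le K_\phi\quad\text{for all }h,h', \tag{5}$$

and likewise for $\psi$.

In the constructions, we specify a message function on the finitely many inputs that occur, set it to zero on $\{e=\mathbf 0\}$, and extend it by Kirszbraun's theorem. The extension is taken only in the variables that the function may use. Other components are extended in the same way, and unused components are zero.

### C.1 Proof of Proposition 4

*Part 1.* Represent a key by a vector with eight slots,

$$z(s)=\tfrac18\big(\operatorname{enc}(s^{(0)}),\dots,\operatorname{enc}(s^{(7)})\big).$$

Distinct keys have representations at distance at least $1/8$. In the first two tasks we arrange that every node holds $z(s_j)$ before layer $j\ge2$. The key $s_1=0$ is built into layer $1$.

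In layer $j$, a coded edge whose source lies in block $j$ computes $c_j(x,u)-P_{s_j}(x,u)$ from its feature and the source state. This is one coordinate of $s_{j+1}$. The edge sends $1/q$ times the encoding of that coordinate, placed in the corresponding slot. All other edges send zero. Messages have norm at most $1/q$, distinct inputs are at least $1/8$ apart, and present edges are at distance $1$ from $\{e=\mathbf 0\}$. Hence the message function is $16/q$-Lipschitz.

In the depth task we use this function as $\phi$. Every local sum equals $z(s_{j+1})$, and $\rho$ returns it.

In the readout task, for $j<R$, we use it as $\psi$ and set $\alpha(h,S)=S/q$. The global sum equals $z(s_{j+1})$, and $\rho$ returns it. In layer $R$ we use it as $\phi$ and let $\rho$ return the local sum. This network has $R-1=r$ readouts.

The final mean is $z(s_{R+1})$ in the depth task and $z(s_{R+1})/R$ in the readout task. An $8R$-Lipschitz $\tau$ recovers $Y$. Since $K_\rho=1$, $\bar K_\phi,\bar K_\psi\le16R$ and $\bar K_\alpha\le R$, recursion (2) gives $B_l\le50R^2B_{l-1}$, as required.

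In the destination task, each edge sends the real number $Y/n$. It obtains $Y=c_1(x,u)-a_ux-b_u$ from its own feature and that of its destination. This message function is $1/n$-Lipschitz. Returning the local sum gives a network of gain at most $4$.

*Part 2.* Let each coded edge send $1/n$ times the standard basis vector indexed by $(j,x,u,c_j(x,u))$, and let links send zero. Then $\bar K_\phi\le\sqrt2$, so $B_1\le6K_\rho$.

In the first two tasks, consider two graphs with different labels. Let $j$ be the least index for which their keys $s_{j+1}$ differ. Their keys $s_j$ agree.

In the readout task, $c_j$ then differs at $q^2/8$ or more pairs $(x,u)$. If $\rho$ returns the local sum, the two final means are at distance at least $\sqrt{q^2/4}/n^2=1/(2Rn)$. A $2Rn$-Lipschitz $\tau$ recovers the label.

In the depth task, $c_j(x,u)$ differs at $q/8$ or more values of $x$, for every $u$. Local sums with different $u$ have disjoint supports. Thus any local sum in one graph is at distance at least $\sqrt q/(2n)$ from any local sum in the other. A $2\sqrt{Rn}$-Lipschitz $\rho$ recovers the label at every node, and $\tau$ is the identity.

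In the destination task, take nodes from two graphs with different labels. Either their features are at distance at least $1$, or their local sums have disjoint supports and are at distance $\sqrt{2/n}$. A $\sqrt n$-Lipschitz $\rho$ suffices. In all three cases the gain is at most $12R\nu$. □

### C.2 Proof of Theorem 5

Condition on $\xi$ throughout. For each task we find a random variable $Z$, independent of $Y$, with

$$\|f(G)-Z\|_{L^2}\le2R\Lambda(f)/\nu. \tag{6}$$

This proves the theorem, because $\ell(z,0)+\ell(z,1)\ge1$ for every real $z$ and $\ell$ is $1$-Lipschitz. All distances between random vectors in this proof are in $L^2$.

**The readout task.** At *stage* $t\in[R-1]$, call a node of block $j$ *open* if $j\le t$ and *hidden* otherwise. Let $X=(X_v)_v$ be a family of random vectors indexed by the nodes. A pair $(\beta,\gamma)$ of nonnegative numbers is *admissible for $X$ at stage $t$* if there are random vectors $H_v$ such that:

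- $\|X_v-H_v\|_{L^2}\le2\gamma/q$ for every $v$;
- for open $v$, $H_v$ is $\mathcal F_{t+1}$-measurable;
- for hidden $v$, $H_v$ is a function of $s_1,\dots,s_t$ and $\operatorname{row}_v$, and $\|H_v-\bar H_v\|_{L^2}\le2\beta/\sqrt q$ for some $\mathcal F_t$-measurable $\bar H_v$.

Let $|X|_t$ be the infimum of $\beta+\gamma$ over admissible pairs. We prove four rules.

*(i) Nodewise maps.* If $\rho$ is $K$-Lipschitz, then

$$|\rho(X,X',X'')|_t\le K\big(|X|_t+|X'|_t+|X''|_t\big).$$

This follows by applying $\rho$ to the approximants $H_v$ and $\bar H_v$. The same holds for maps with two arguments.

*(ii) Change of stage.* For $t\le R-2$, we have $|X|_{t+1}\le|X|_t$. Indeed, the same approximants remain valid. Only block $t+1$ changes status, and its rows are $\mathcal F_{t+2}$-measurable.

*(iii) Averages.* The mean $\frac1n\sum_vX_v$ is within $2|X|_t/q$ of an $\mathcal F_{t+1}$-measurable vector.

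To see this, replace $X$ by $H$ at cost $2\gamma/q$. Open blocks then contribute $\mathcal F_{t+1}$-measurable terms. Within a hidden block, the $H_v$ are pairwise independent given $\mathcal F_t$, by Lemma 13. By Lemma 12 their mean is within

$$\frac1q\cdot\sqrt q\cdot\frac{2\beta}{\sqrt q}=\frac{2\beta}q$$

of its conditional expectation. Averaging over blocks proves the rule. In particular, for $t\le R-2$, the family $X'$ that assigns this mean to every node satisfies $|X'|_{t+1}\le|X|_t$.

*(iv) Local sums.* If $S_v=\sum_w\phi(X_v,e_{w,v},X_w)$, then $|S|_t\le\bar K_\phi(2|X|_t+1)$.

Let $(\beta,\gamma)$ be admissible for $X$, and let $U$ consist of the $q-1$ other nodes in the block of $v$. There are $R$ further edges into $v$, namely its self-loop and $R-1$ links. By (5) they contribute at most $RK_\phi=\bar K_\phi/q$. Therefore

$$S'_v=\sum_{w\in U}\phi(H_v,e_{w,v},H_w)\quad\text{satisfies}\quad\|S_v-S'_v\|_{L^2}\le\bar K_\phi/q+4K_\phi\gamma .$$

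If $v$ is open, $S'_v$ is $\mathcal F_{t+1}$-measurable, and we set $\hat S_v=S_v'$.

If $v$ is hidden, set $\hat S_v=\mathbb E[S'_v\mid\mathcal F_t,\operatorname{row}_v]$. Given $\mathcal F_t$ and $\operatorname{row}_v$, the summand indexed by $w$ depends only on $\operatorname{row}_w$. Three-wise independence of the rows makes these summands pairwise independent. Each is within $2K_\phi\beta/\sqrt q$ of $\phi(H_v,e_{w,v},\bar H_w)$, which is determined by the conditioning. Lemma 12 gives $\|S'_v-\hat S_v\|_{L^2}\le2K_\phi\beta$. Since $K_\phi\le\bar K_\phi/q$, every node satisfies

$$\|S_v-\hat S_v\|_{L^2}\le\frac2q\,\bar K_\phi\big(\beta+2\gamma+\tfrac12\big). \tag{7}$$

It remains to control $\hat S_v$ at a hidden node. Define $\phi_w(h,e)=\mathbb E[\phi(h,e,H_w)\mid\mathcal F_t]$. This is an $\mathcal F_t$-measurable, $K_\phi$-Lipschitz function that obeys the bound (5). Conditional independence of rows $v$ and $w$ gives

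$$\hat S_v=\sum_{w\in U}\phi_w(H_v,e_{w,v}).$$

Replacing $H_v$ by $\bar H_v$ costs at most $2\sqrt q\,K_\phi\beta$. The resulting summands are pairwise independent given $\mathcal F_t$, because the entries of $\operatorname{row}_v$ are. By Lemma 12 their sum is within $\sqrt q\,K_\phi$ of an $\mathcal F_t$-measurable vector $\bar S_v$. Hence

$$\|\hat S_v-\bar S_v\|_{L^2}\le\frac2{\sqrt q}\,\bar K_\phi\big(\beta+\tfrac12\big). \tag{8}$$

Equations (7) and (8) give an admissible pair for $S$ with sum $\bar K_\phi(2\beta+2\gamma+1)$. This proves (iv).

Now let $t_l$ be one plus the number of readouts in the first $l$ layers. Since $f\in\mathcal A^-$, we have $t_l\le r=R-1$. We claim that $|h^{(l)}|_{t_l}\le B_l$.

The initial states are deterministic, so the claim holds for $l=0$. In layer $l$, rule (iv) bounds the two local sums at stage $t_{l-1}$ by $\bar K_\phi(2B_{l-1}+1)$ and $\bar K_\psi(2B_{l-1}+1)$. If the layer has no readout, its global term is constant. Otherwise, rules (i) and (iii), applied to $n\alpha$, bound the global term at stage $t_l=t_{l-1}+1$ by

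$$\bar K_\alpha\big(B_{l-1}+\bar K_\psi(2B_{l-1}+1)\big).$$

Rule (ii) moves the other two arguments of $\rho$ to stage $t_l$ when necessary. Rule (i) then gives exactly (2), proving the claim.

Finally, rule (iii) shows that $f(G)$ is within $2\Lambda(f)/q=2R\Lambda(f)/n$ of an $\mathcal F_R$-measurable variable. This is (6).

**The depth task.** We show for $l\le R-1$ that every $h_v^{(l)}$ is within $B_l/\sqrt q$ of an $\mathcal F_{l+1}$-measurable vector. This holds for $l=0$.

In a local sum of layer $l$, replace the previous states by their $\mathcal F_l$-measurable approximants. This costs at most $2\bar K_\phi B_{l-1}/\sqrt q$. The messages from blocks $j\le l$ are now $\mathcal F_{l+1}$-measurable. For $j>l$, Lemmas 12 and 13 and (5) place the sum of the messages from block $j$ within $\sqrt q\,K_\phi$ of its expectation given $\mathcal F_l$. These errors total at most $R\sqrt q\,K_\phi=\bar K_\phi/\sqrt q$.

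The local sum is thus within $\bar K_\phi(2B_{l-1}+1)/\sqrt q$ of an $\mathcal F_{l+1}$-measurable vector, and similarly for $\psi$. Applying $\alpha$ and $\rho$ to the approximants gives (2) by the triangle inequality.

Since $f$ has at most $R-1$ layers, $f(G)$ is within $\Lambda(f)/\sqrt q=\sqrt R\,\Lambda(f)/\sqrt n$ of an $\mathcal F_R$-measurable variable. This implies (6).

**The destination task.** For a family $X$, let $|X|$ be the infimum of $\beta+\gamma$ for which there are functions $H_u$ of $(a_u,b_u)$ with

$$\|X_u-H_u\|_{L^2}\le2\gamma/\sqrt n,\qquad\|H_u-\mathbb EH_u\|_{L^2}\le\beta\qquad\text{for all }u.$$

Then $|h^{(0)}|\le1$, and rule (i) holds as before. The $H_u$ are independent, so the mean of $X$ is within $2|X|/\sqrt n$ of a constant. In particular, replacing $X$ by its mean does not increase $|X|$.

A local sum now has the form $S_u=\sum_x\phi(e_{x,u},X_x)$. Replacing $X$ by $H$ costs at most $2\bar K_\phi\gamma/\sqrt n$, and deleting the self-loop costs at most $K_\phi$. For distinct $x,x'\ne u$, the pair $(c_1(x,u),c_1(x',u))$ is uniform and independent of $(a_x,b_x,a_{x'},b_{x'})$. The remaining summands are therefore pairwise independent. By (5) and Lemma 12, their sum is within $\sqrt n\,K_\phi$ of a constant. Hence $|S|\le\bar K_\phi(|X|+1)$.

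Induction gives $|h^{(l)}|\le B_l$ for any number of layers and readouts. Thus $f(G)$ is within $2\Lambda(f)/\sqrt n$ of a constant, which is (6). □

### C.3 Proof of Proposition 7

Fix a graph $g$ and draw $Q$ independent uniform nodes $v_1,\dots,v_Q$. Run $f$ on the array of features $h_{v_a}$ and $e_{v_a,v_b}$, multiplying each sum in a layer by $n/Q$ and taking the final mean over the $Q$ positions. Denote the states by $\hat h_a^{(l)}$ and the output by $\hat f$. Put

$$\Delta_l=\max_a\|\hat h_a^{(l)}-h_{v_a}^{(l)}\|_{L^2}.$$

First consider a sampled local sum at position $b$, formed with the true states. Given $v_b$, its terms with $a\ne b$ are independent, and after multiplication by $n$ each has the true local sum as its mean. By (5), the sampling error is at most

$$\bar K_\phi(\sqrt Q+2)/Q\le3\bar K_\phi/\sqrt Q,$$

where the $2$ accounts for $a=b$.

Next, every true state in layer $l$ lies within $B_l$ of the common state produced on the all-zero graph. The sampling error of the global sum, formed with its true arguments, is therefore at most $\bar K_\alpha(B_{l-1}+\bar K_\psi)/\sqrt Q$. Writing $\Delta=\Delta_{l-1}$, we obtain

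$$\Delta_l\le K_\rho\Big[\Delta+\bar K_\phi\Big(2\Delta+\frac3{\sqrt Q}\Big)+\bar K_\alpha\Big(\Delta+\bar K_\psi\Big(2\Delta+\frac3{\sqrt Q}\Big)\Big)\Big]+\frac{B_l}{\sqrt Q}.$$

Induction gives $\Delta_l\le(l+3)B_l/\sqrt Q$. Including the final mean,

$$\|\hat f-f(g)\|_{L^2}\le(L+4)\Lambda_0/\sqrt Q\le\varepsilon/8.$$

Clip all outputs to $[-1,2]$, which leaves the loss unchanged. The sampled array takes at most $N^{Q^2+Q}$ values, and its law depends only on $g$. Round the table of values of $\hat f$ to a grid of spacing $\varepsilon/8$ and take the expectation over the array. We obtain a fixed family of at most $(25/\varepsilon)^{N^{Q^2+Q}}$ functions that approximates every clipped $f$ uniformly within $\varepsilon/4$.

If $f$ interpolates, its approximant has loss at most $\varepsilon/4$ at every sample. A fixed function whose loss exceeds $\varepsilon/4$ with probability above $\varepsilon/2$ passes this test with probability at most $e^{-k\varepsilon/2}$. By a union bound, with probability at least $1-\delta$ no such member of the family passes. On that event, $\ell_{\exp}(f)\le\varepsilon/4+\varepsilon/4+\varepsilon/2$. □

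### C.4 Proof of Lemma 8

Let each coded edge send $1/n$ times the standard basis vector indexed by its cell $i$ and the value $\xi_i$. Links send zero, and $\rho$ returns the local sum. Then $B_1\le6$. The final mean is supported on the $m$ coordinates $(i,\xi_i)$, where it has a common value that depends only on the task and is at least $1/(Rm)$.

Two independent nuisance vectors agree in more than half of their coordinates with probability at most $2^mq^{-m/2}\le q^{-m/4}$. With probability at least $1-k^2q^{-m/4}$, this happens for no pair of samples. Their final means are then at mutual distance at least $1/(R\sqrt m)$. An $R\sqrt m$-Lipschitz $\tau$ fits all labels. □

### C.5 Proofs of Theorem 9 and Corollary 10

Let $m$ be the largest power of two with

$$2R\,(12R\sqrt m+1)\le\varepsilon\nu.$$

For large $n$ it exists, satisfies $m\le q^2$, and is of order $\nu^2$.

*Part 1.* By Proposition 4(1), every parsimonious network has gain at most $1+16R(50R^2)^R$. Apply Proposition 7 with $N=O(n^4)$. The number $Q$ does not depend on $n$.

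*Part 2.* If $k\le q^{m/16}$, Lemma 8 provides an interpolant of gain at most $6R\sqrt m$ with probability at least $1-q^{-m/8}$. It belongs to $\mathcal A$. Every parsimonious network then has gain at most $12R\sqrt m+1$, and Theorem 5 gives the claim. Both the sample size and the failure probability have the stated form, since $m\ln q$ is of order $\nu^2\ln n$.

*Part 3.* A labelled graph is determined by a uniform choice among $J$ seeds. Here $J\le2q^{8R+m}$ in the first two tasks and $J=2q^{2n+m}$ in the third, so $\ln J=O(\nu^2\ln n)$. A sample of size at least $J^2$ contains every seed with probability at least $1-Je^{-J}\ge0.99$.

*The corollary.* Work on the event from part 2. If $\Lambda_0<6R\sqrt m$, Theorem 5 gives the first alternative. Otherwise the class contains the interpolant of Lemma 8. Its empirical loss is zero, and its expected loss is at least $\frac12-\varepsilon$ by Theorem 5. □

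### C.6 Proof of Theorem 11

Constants may depend on $R$, $D$ and $L_0$.

*A solution of small norm.* We implement the network of Proposition 4(1) on the inputs that occur. Its maps $\rho$, $n\alpha$ and $\tau$ can be taken affine, with total cost $O(\ln n)$.

Since the codes are systematic, one ReLU layer with weights $O(\sqrt{\ln n})$ extracts the $O(\ln n)$ input bits of a message function. Field multiplication is bilinear over $\mathbb F_2$ and the codes are linear. The tests for the block and the slot involve a bounded number of bits. Each output coordinate is therefore a bounded multiple of a difference of two Boolean functions, each given by a polynomial of bounded degree over $\mathbb F_2$.

Such a polynomial has $T=(\ln n)^{O(1)}$ monomials. A second hidden layer computes them, using $y_1\cdots y_p=\operatorname{ReLU}(y_1+\dots+y_p-p+1)$ on bits. A third computes the parity of their sum by linear interpolation on $\{0,\dots,T\}$. The number and the magnitudes of all parameters are $(\ln n)^{O(1)}$.

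At $e=\mathbf 0$ the extracted block index is zero, so the output is zero and subtracting $M(h,\mathbf 0,h')$ changes nothing. Thus $\mathcal A^+$ contains an exact ReLU GNN with $W\le(\ln n)^{O(1)}$.

*Part 1.* Fix the sample and $B\ge1$, and consider the networks with $W\le B^2$. There are boundedly many choices of the depths of the network and its MLPs, so we may fix them. For a vector-valued intermediate quantity $V$ at fixed node indices, define

$$\mathfrak R(V)=\mathbb E_\epsilon\sup_f\Big\|\sum_{i=1}^k\epsilon_iV_f(g_i)\Big\|,$$

where the supremum ranges over all widths and parameters. An input feature has $\mathfrak R\le\sqrt k$. The quantity $\mathfrak R$ is subadditive under concatenation and differences. For an average over node indices, it is at most the largest value among the terms.

For a matrix $A$ with rows $A_p$ and Frobenius norm at most $B$, and $\tilde V=(V,1)$, positive homogeneity gives

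$$\Big\|\sum_i\epsilon_i\operatorname{ReLU}(A\tilde V(g_i))\Big\|^2\le\sum_p\|A_p\|^2\cdot\sup_{\|a\|\le1}\Big|\sum_i\epsilon_i\operatorname{ReLU}\langle a,\tilde V(g_i)\rangle\Big|^2.$$

By (3), the output of a ReLU layer therefore has $\mathfrak R\le2B(\mathfrak R(V)+\sqrt k)$. The same bound holds for an affine layer. The network output arises from a bounded number of nested operations of these kinds, so its $\mathfrak R$ is at most $(2B)^{O(1)}\sqrt k$.

Every parsimonious network has $W\le(\ln n)^{O(1)}$ by the construction above. Inequality (4) proves part 1.

*Part 2.* Since $m=1$, all coded edges of a graph carry the same $\xi\in\mathbb F$. With probability at least $1-k^2/q$, these values are distinct across the sample.

Let each edge send $1/n$ times the bits of its nuisance entry, which are zero on links, and let $\rho$ return the local sum. The final mean is the bit vector of $\xi$, multiplied by $1$ or by $1/R$. For each sample $i$ with label $1$, let $\tau$ contain the unit

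$$\operatorname{ReLU}\big(1-\operatorname{Hamming}(\xi,\xi^{(i)})\big),$$

whose argument is affine in the bits of $\xi$. The sum of these units interpolates, and the network has $W=O(k\ln^2n)$. Hence every parsimonious network has $W=O(k\ln^2n)$.

The Lipschitz constant of an MLP is at most the product of the Frobenius norms of its matrices. At bounded depths, (2) therefore gives $\Lambda(f)\le(2+W(f))^{C_1}$ for a constant $C_1$. Choose $c<\min(1/4,1/(4C_1))$. For $k\le n^c$ and large $n$, we have $k^2/q\le n^{-1/2}$, and every parsimonious network has gain at most $n^{1/4}$. Since $\nu\ge\sqrt n$, Theorem 5 gives $\ell_{\exp}\ge\frac12-2Rn^{-1/4}$. □
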